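# Distributed Optimization with Identical Constraints: Conservation Is Polynomially Communication-Optimal for Mixture-Closed Classes of Bounded Objectives

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper shows that the conservation principle behind Pairwise Equalizing, once nonlinear transfers are allowed, matches every randomized protocol in communication up to a polynomial. We consider $N$ nodes that minimize a sum of $[0,1]$-valued functions over a common set. Each function comes from a known class that is closed under convex combinations. Neither the functions nor the set need be convex, and local computation is unrestricted. If some protocol with private coins finds an $\varepsilon$-minimizer with $R$ bits, then a deterministic conservative algorithm, called *Transfer Equalizing* (TE), finds a $3\varepsilon$-minimizer with $O(N^{10}R^4\log(N/\varepsilon))$ bits. On a finite set, with an overhead polynomial in the logarithm of its size, TE also competes with protocols that share coins, only estimate the optimal value, guarantee an approximation ratio, or, for two nodes, exchange qubits. Examples show that closure under convex combinations and the logarithmic factor cannot be dropped, and that the exponent 4 cannot be lowered below 2.**

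## I. Introduction

Networked agents that must agree on an estimate, a plan, or an allocation often face a problem of the form

$$\min_{x\in\Omega}F(x),\qquad F=\sum_{i=1}^N f_i, \tag{1}$$

in which all nodes know the constraint set $\Omega$ but only node $i$ knows $f_i$. Nikookhoy, Lu, and Tang [1] treat a convex version of (1) by *Pairwise Equalizing* (PE). In PE, each estimate minimizes the local objective minus a linear function. The linear functions always sum to zero (*conservation*), while the estimates are driven together (*dissipation*). PE also has the nodes transmit entire functions, which [1] identifies as a drawback. It is therefore natural to ask how far conservation and dissipation reach, and whether a different design could save much communication.

Earlier work on these questions falls into two groups. The first develops conservative algorithms for convex problems, without constraints [2], with identical constraints [1], and with private ones [3], [4]. These algorithms transfer linear functions, which suffice because of convex duality.

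The second group counts the bits needed by arbitrary protocols. Starting with [5], bounds have been found for quadratic objectives [6], and for regression and linear programming [7], [8]. For general objectives, Nisan and Segal [9] show that a deterministic protocol must in effect discover supporting prices, which are conserved nonlinear transfers. Their argument neither finds the prices efficiently nor covers randomized protocols, and in communication complexity randomization can save exponentially many bits [20]. Randomized lower bounds have thus been proved one class at a time. For example, [10] needs separate constructions for its deterministic and randomized bounds. The closest general result we know is [11], which uses combinatorial dimensions to characterize when two-party classification problems can be solved with little communication.

In this paper, we show that one structural property rules out superpolynomial savings: the class of possible local objectives is closed under mixtures. Convex, Lipschitz, submodular, and subadditive functions have this property, as do norm balls and expected losses under an unknown distribution. We construct a deterministic conservative algorithm, *Transfer Equalizing* (TE). For bounded objectives from such classes, its cost at accuracy $3\varepsilon$ is polynomial in $N$, $\log(1/\varepsilon)$, and the cost of the best private-coin protocol at accuracy $\varepsilon$. For finite $\Omega$, we also treat shared coins, value estimation, approximation ratios, and two-node quantum protocols. To our knowledge, no such general relation was known even for $N=2$. The results concern communication only, and TE may be computationally prohibitive.

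The proof has two parts. First, a count of shattered sets serves as a Lyapunov-like function. For two labels this device is due to [12], our $N$-label version is related to list learning [14], and the use of prices as learning queries goes back to [13]. Second, we show that mixtures turn any large shattered set into a problem that is hard for every protocol. This part combines strong data processing [16] with the Hellinger distance method of [15].

Section II states the model, Section III develops TE, and Section IV analyzes it. Section V gives extensions and limits, and Section VI concludes. Throughout, $\log$ has base 2, $C$ denotes absolute constants, and $e_r$ is the $r$th unit vector. Relative entropy $\mathrm{KL}$ and mutual information $I$ are measured in nats.

## II. Problem Formulation

Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$, be the set of nodes, and let $\Omega$ be any nonempty set. Node $i$ observes a function $f_i\in\mathcal F_i$. It knows its own index, $\Omega$, and all the classes $\mathcal F_1,\dots,\mathcal F_N$. Every tuple $f\in\mathcal F_1\times\dots\times\mathcal F_N$ is a possible *input*. We write $F^*=\inf_\Omega F$ and call $x$ an *$\varepsilon$-minimizer* if $F(x)\le F^*+\varepsilon$.

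**Assumption 1.** Each $\mathcal F_i$ is a nonempty set of functions $\Omega\to[0,1]$ that contains every convex combination of finitely many of its members.

*Remark 1.* Assumption 1 asks that the class be convex. Its members may be nonconvex, and $\Omega$ may be discrete.

**Definition 1.** In a *protocol*, the nodes broadcast bits one at a time. The bits sent so far determine who speaks next, when to stop, and the output. The value of a bit may also depend on the speaker's function. The *cost* is the largest possible number of bits. With *private coins*, a bit may further depend on the speaker's own randomness. With *public coins*, the whole protocol is drawn at random, independently of the input, and is known to all.

Point-to-point protocols whose next sender is determined by the bits sent so far are a special case. We return to gossip networks at the end of Section IV.

**Definition 2.** An *$\varepsilon$-solver* is a protocol that outputs an $\varepsilon$-minimizer. An *$\varepsilon$-estimator* outputs a number in $[F^*,F^*+\varepsilon]$. Each must succeed with probability at least $2/3$ on every input.

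Our goal is a deterministic conservative algorithm whose cost is polynomially bounded by that of any solver. Until Theorem 2, we take $\Omega$ to be finite and put $b=\log(2|\Omega|)$.

## III. Transfer Equalizing

In this section, we construct TE from a conservation condition and a dissipation condition.

The nodes maintain commonly known *transfers* $g_i:\Omega\to\mathbb R$ and a number $\ell$. The *conservation condition* is

$$\sum_{i\in\mathcal V}g_i(x)=\ell,\qquad g_i(x)\le f_i(x),\qquad\forall x\in\Omega,\ \forall i\in\mathcal V. \tag{2}$$

The *dissipation condition* at level $\delta$ is that the nodes know a point $\hat x$ with

$$\sum_{i\in\mathcal V}\big(f_i(\hat x)-g_i(\hat x)\big)\le\delta. \tag{3}$$

Under (2) and (3), $\hat x$ nearly minimizes every $f_i-g_i$. It is also a $\delta$-minimizer, since $F(\hat x)\le\ell+\delta$ and $\ell\le F^*$. PE satisfies (2) with affine transfers.

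TE runs in *phases*. A phase starts from transfers that satisfy (2). Its parameters are two thresholds with $\ell<\theta_0\le\theta$ and an integer $M\ge1$. Put

$$\Delta=\theta-\ell,\qquad\eta=\Delta/M,\qquad\tau=\eta/N.$$

The *reading* of an input at $x$ is the integer vector $y(x)$ with entries

$$y_i(x)=\min\big\{\lfloor(f_i(x)-g_i(x))/\tau\rfloor,\ NM\big\}.$$

Let $\mathcal C$ be the set of inputs that satisfy $f_i\ge g_i$ for all $i$ and agree with every reading broadcast so far in the phase. This set contains the true input, and it is convex by Assumption 1. Let

$$\mathcal H=\{f\in\mathcal C:F^*\ge\theta\},$$

and let $\mathcal H_{x,y}$ consist of the members of $\mathcal H$ whose reading at $x$ is $y$.

**Definition 3.** A *conflict* is a pair $(x,\gamma)$, where $x\in\Omega$ and $\gamma$ is a vector of $N$ nonnegative integers with $\tau\sum_i(\gamma_i+1)\le\theta_0-\ell$. A set of inputs *shatters* a set of conflicts $\{(x^j,\gamma^j)\}_{j=1}^d$ if, for every $s\in\mathcal V^d$, it contains an input with

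$$y_{s_j}(x^j)\le\gamma^j_{s_j},\qquad j=1,\dots,d. \tag{4}$$

Let $V(\mathcal H)$ be the number of sets of conflicts that $\mathcal H$ shatters.

The empty set is shattered exactly when $\mathcal H\ne\emptyset$. In a conflict, every $\gamma_i$ is less than $NM$. Consequently,

$$y_i(x)\le\gamma_i\quad\Longrightarrow\quad f_i(x)<g_i(x)+\tau(\gamma_i+1). \tag{5}$$

Suppose $\mathcal H\neq\emptyset$. Call a vector $y$ *heavy at $x$* if $V(\mathcal H_{x,y})>(1-1/N)V(\mathcal H)$. Let $\gamma_i(x)$ be the least $i$th entry of a heavy vector at $x$, or $NM$ if no vector is heavy. The next proposition shows that these predictions are large enough to improve the transfers.

**Proposition 1.** *If $\mathcal H\ne\emptyset$, then $\sum_i\big(g_i(x)+\tau\gamma_i(x)\big)>\theta_0-\eta$ for all $x\in\Omega$.*

*Proof.* If the inequality fails at $x$, then $z=(x,\gamma(x))$ is a conflict. In particular, heavy vectors exist. For each $i$, choose a heavy $y^i$ with $y^i_i=\gamma_i(x)$, and let $\mathcal S_i$ be the family of sets shattered by $\mathcal H_{x,y^i}$.

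No member of $\mathcal S_i$ contains $z$. Indeed, all inputs in $\mathcal H_{x,y^i}$ have the same reading at $x$, so shattering $z$ would force $y^i\le\gamma(x)$ in every entry. Then (5) would give $F(x)<\theta_0\le\theta$ for a member of $\mathcal H$.

Every set in $\bigcup_i\mathcal S_i$ is shattered by $\mathcal H$. If $S\in\bigcap_i\mathcal S_i$, then $\mathcal H$ also shatters $S\cup\{z\}$, because a pattern that assigns node $i$ to $z$ is realized in $\mathcal H_{x,y^i}$. Therefore,

$$V(\mathcal H)\ge\Big|\bigcup_i\mathcal S_i\Big|+\Big|\bigcap_i\mathcal S_i\Big|\ge\frac1{N-1}\sum_i|\mathcal S_i|>V(\mathcal H).$$

The middle inequality holds because a set outside the intersection lies in at most $N-1$ families, and $N\le2(N-1)$. This is a contradiction. ☐

Define the *proposed transfers* by

$$g_i'=g_i+\tau\gamma_i\quad(i\ge2),\qquad g_1'=\theta_0-\eta-\sum_{i\ge2}g_i'. \tag{6}$$

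They sum to the constant $\theta_0-\eta$. By Proposition 1, $g_i'\le g_i+\tau\gamma_i$ for every $i$.

If instead $\mathcal H$ is empty, the nodes know that $F^*<\theta$, but they may not have seen a good point. The next proposition supplies one.

**Proposition 2.** *Suppose Assumption 1 holds.*

*(a) If $\mathcal H=\emptyset$, there is a probability vector $w$ on $\Omega$, depending only on $\mathcal C$ and $\theta$, with $\mathbb E_wF\le\theta$ for every input in $\mathcal C$.*

*(b) Given a common $w$ and $\xi\in(0,1]$, the nodes can deterministically find $\hat x$ with $F(\hat x)\le\mathbb E_wF+\xi/2$, using at most $CNb\log(Nb/\xi)$ bits.*

*Proof.* (a) The nonempty convex set $\{F:f\in\mathcal C\}\subset\mathbb R^\Omega$ is disjoint from $[\theta,\infty)^\Omega$. A nonzero functional that separates them is bounded below on the latter set, so its coefficients are nonnegative. Normalizing it gives $w$.

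(b) Start with the support of $w$ and repeatedly split the current set into two nearly equal halves. Each node broadcasts the conditional $w$-means of its function on both halves, to within $\xi/(4Nb)$. Keep the half with the smaller announced total. Each step raises the conditional mean of $F$ by at most $\xi/(2b)$, and a single point remains after at most $b$ steps. ☐

These ingredients give the following algorithm, whose parameters are $\varepsilon\ge0$ and $\xi\in(0,1]$.

**Algorithm 1** (Transfer Equalizing).

*Initialization:*

1) Set $g_i\leftarrow0$ for all $i$, $\ell\leftarrow0$, and $u\leftarrow N$. Let $w$ be uniform on $\Omega$.

*Operation:* While $G:=u-\ell-\varepsilon>\xi/2$, run a phase:

2) Set $\theta=\ell+\varepsilon+G/2$, $M=\lceil12(\theta-\ell)/G\rceil$, and $\theta_0=\theta-\varepsilon-2\eta$. Discard all earlier readings.
3) If $\mathcal H=\emptyset$, take $w$ from Proposition 2(a), set $u\leftarrow\theta$, and end the phase.
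4) Each node $i$ computes (6) and an estimate $x_i\in\arg\min_\Omega(f_i-g_i')$. It broadcasts one bit that says whether this minimum is negative.
5) If no minimum is negative, set $g_i\leftarrow g_i'$ for all $i$, set $\ell\leftarrow\theta_0-\eta$, and end the phase.
6) Otherwise, the first node with a negative minimum broadcasts its estimate. Every node broadcasts its entry of the reading there. Return to Step 3.

*Termination:*

7) Output the point $\hat x$ of Proposition 2(b). ■

The transfers are computed from the broadcast bits, so no function is ever transmitted. Steps 3 and 5 preserve both (2) and the inequality $\mathbb E_wF\le u$. Since $\eta\le G/12$, we have $\ell<\theta_0\le\theta$, and every phase multiplies $G$ by at most $3/4$. Thus there are at most $C\log(N/\xi)$ phases, and the output satisfies (3) with $\delta=\varepsilon+\xi$.

## IV. Convergence Analysis

It remains to bound the length of a phase. Fix a phase, let $\mathcal H_0$ be its initial set $\mathcal H$, and let $d$ be the largest size of a set shattered by $\mathcal H_0$, with $d=0$ if $\mathcal H_0$ is empty. Put $B=b+N\log(NM+1)$. The first lemma shows that $V$ is a Lyapunov-like function.

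**Lemma 1.** *Each execution of Step 6 multiplies $V(\mathcal H)$ by at most $1-1/N$. The phase uses at most $3B(1+NdB)$ bits.*

*Proof.* If node $i$ reports $x$, then $f_i(x)<g_i'(x)\le g_i(x)+\tau\gamma_i(x)$, so $y_i(x)<\gamma_i(x)$. The observed reading is therefore not heavy, which proves the first claim.

There are at most $|\Omega|(NM)^N$ conflicts, so $V(\mathcal H_0)\le2^{dB}$. Step 4 runs only when $V(\mathcal H)\ge1$, and hence at most $1+NdB$ times. Steps 4 and 6 together use at most $3B$ bits. ☐

We now show that a large $d$ makes the problem hard for every protocol. Suppose $d\ge1$. Fix $d$ shattered conflicts $(x^j,\gamma^j)$, and for each $s\in\mathcal V^d$ fix an input $f^s\in\mathcal H_0$ that satisfies (4). For a list $\alpha=(\alpha_1,\dots,\alpha_d)$ of probability vectors on $\mathcal V$, define the mixture

$$U_i(\alpha)=\sum_{s\in\mathcal V^d}\Big(\prod_{j=1}^d\alpha_j(s_j)\Big)f_i^s. \tag{7}$$

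By Assumption 1, $U_i(\alpha)\in\mathcal F_i$, and clearly $U_i(\alpha)\ge g_i$. We give each node $i$ its own list $\alpha^i$ and the function $U_i(\alpha^i)$.

The entries of these lists will be vertices of a star-shaped graph. Let $t=\lceil24NM\sqrt b\,\rceil$. For $r=2,\dots,N$, join $e_1$ to $e_r$ by the path with vertices

$$\cos^2\Big(\frac{\pi h}{2t}\Big)e_1+\sin^2\Big(\frac{\pi h}{2t}\Big)e_r,\qquad h=0,\dots,t. \tag{8}$$

The graph has $(N-1)t$ edges. The endpoints $p,p'$ of an edge satisfy $\|\sqrt p-\sqrt{p'}\|_2\le\omega:=\pi/(2t)$.

The next lemma is the key step. One large disagreement between the lists creates a low value of $F$, whereas small random disagreements in all $d$ positions do not, however large $d$ is.

**Lemma 2.** *Consider the input $(U_1(\alpha^1),\dots,U_N(\alpha^N))$.*

*(a) If there is a $j$ with $\alpha^i_j=e_i$ for all $i$, then $F^*\le\theta_0$.*

*(b) For each $j$, fix two equal or adjacent vertices $p_{j0},p_{j1}$. Suppose that, for each $i$, the entries $\alpha^i_1,\dots,\alpha^i_d$ are independent, with $\alpha^i_j$ uniform on $\{p_{j0},p_{j1}\}$. Then $F^*\ge\theta-\eta$ with probability at least $11/12$. No independence between nodes is required.*

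*Proof.* (a) Only patterns with $s_j=i$ contribute to $U_i(\alpha^i)$. By (4) and (5), $F(x^j)\le\ell+\tau\sum_i(\gamma_i^j+1)\le\theta_0$.

(b) Put $\varphi_i^s=\min\{f_i^s-g_i,\Delta\}$, which takes values in $[0,\Delta]$. Since $f^s\in\mathcal H_0$, we have $\sum_i\varphi_i^s\ge\Delta$ everywhere. Let $\bar\alpha$ be the product of the midpoints $\bar p_j=(p_{j0}+p_{j1})/2$, and identify each list with its product measure. Define

$$Z_i=\max_{x\in\Omega}\Big(\mathbb E_{s\sim\bar\alpha}\varphi_i^s(x)-\mathbb E_{s\sim\alpha^i}\varphi_i^s(x)\Big)_+.$$

Then $F^*\ge\theta-\sum_iZ_i$. We will show that $\mathbb EZ_i\le\Delta\omega\sqrt b$. This is at most $\eta/(12N)$, so Markov's inequality then proves (b).

Fix $i$ and write $\alpha_j^i=p_{j\sigma_j}$, where $\sigma$ has the uniform law $\upsilon$ on $\{0,1\}^d$. For any law $\nu$ of $\sigma$, let $\hat\nu$ be the law of $s$ obtained by drawing $\sigma\sim\nu$ and then drawing the $s_j\sim p_{j\sigma_j}$ independently. We claim that

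$$\mathrm{KL}(\hat\nu\,\|\,\bar\alpha)\le2\omega^2\,\mathrm{KL}(\nu\,\|\,\upsilon). \tag{9}$$

Let $\beta_j=\nu(\sigma_j=1\mid\sigma_{<j})-\frac12$. Given $\sigma_{<j}$, the variable $s_j$ is independent of $s_{<j}$ and has law $\bar p_j+\beta_j(p_{j1}-p_{j0})$. The relative entropy of this law from $\bar p_j$ is at most its $\chi^2$-divergence, which is

$$\beta_j^2\sum_{r:\,\bar p_j(r)>0}\frac{2(p_{j1}(r)-p_{j0}(r))^2}{p_{j0}(r)+p_{j1}(r)}\le4\omega^2\beta_j^2.$$

The chain rule and convexity of relative entropy give $\mathrm{KL}(\hat\nu\|\bar\alpha)\le4\omega^2\sum_j\mathbb E_\nu\beta_j^2$. The chain rule and Pinsker's inequality give $\mathrm{KL}(\nu\|\upsilon)\ge2\sum_j\mathbb E_\nu\beta_j^2$. This proves (9).

Adjoin to $\Omega$ a dummy point at which every $\varphi_i^s$ vanishes. Let $X=X(\sigma)$ be a point at which the difference in the definition of $Z_i$ equals $Z_i$, and let $\nu_X$ be the law of $\sigma$ given $X$. The mean of $\mathrm{KL}(\nu_X\|\upsilon)$ is the entropy of $X$, which is at most $\ln(|\Omega|+1)\le b$. Conditioning on $X$ and using Pinsker's inequality, (9), and Jensen's inequality, we obtain

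$$\mathbb EZ_i\le\Delta\,\mathbb E\sqrt{\tfrac12\mathrm{KL}(\hat\nu_X\|\bar\alpha)}\le\Delta\omega\sqrt b.\qquad☐$$

We also need two properties of transcripts from [15], whose short proofs we include. Suppose each node $i$ draws its function privately from a lottery $a_i$, which may depend on public randomness. Let the transcript $T$ consist of the public randomness and the broadcast bits. Its density, with respect to the law of the public randomness times counting measure, factors as $\prod_iq_i(T,a_i)$. Let $\psi(a)$ be the square root of this density, a unit vector in $L^2$.

**Lemma 3.** *Given lottery tuples $a$ and $a'$, let $a^A$ agree with $a'$ on $A\subset\mathcal V$ and with $a$ elsewhere. Then, for every $r\in\mathcal V$,*

$$\|\psi(a)-\psi(a')\|\le\sum_i\|\psi(a)-\psi(a^{\{i\}})\|, \tag{10}$$

$$\|\psi(a)-\psi(a^{\{r\}})\|\le\sqrt2\,\|\psi(a)-\psi(a')\|. \tag{11}$$

*Proof.* By the factorization, the inner product of two such vectors is unchanged when their $i$th lotteries are exchanged. Hence $\|\psi(a)-\psi(a^{A\cup\{i\}})\|=\|\psi(a^{\{i\}})-\psi(a^A)\|$ for $i\notin A$. The triangle inequality and induction give (10).

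Let $q,q'$ be the factors of node $r$ under $a,a'$, and let $v,v'$ be the products of the remaining factors. Then $\int\sqrt{qq'}\,v+\int\sqrt{qq'}\,v'\ge2\int\sqrt{qq'vv'}$. The second integral on the left is an inner product of unit vectors. Thus $\langle\psi(a),\psi(a^{\{r\}})\rangle+1\ge2\langle\psi(a),\psi(a')\rangle$, which is (11). ☐

Call a protocol a *test* for the phase if, on inputs with $f_i\ge g_i$ for all $i$, it accepts with probability at least $2/3$ when $F^*\le\theta_0$, and with probability at most $1/3$ when $F^*\ge\theta-\eta$.

**Proposition 3.** *Suppose Assumption 1 holds. If a phase has a public-coin test of cost $R$, then $d\le CN^5M^2bR$.*

*Proof.* Publicly draw independent uniform edges $c_1,\dots,c_d$ of the graph (8). Each node $i$ draws private fair bits $\sigma_{i1},\dots,\sigma_{id}$ and lets $\alpha_j^i$ be the endpoint of $c_j$ selected by $\sigma_{ij}$. Run the test on the mixtures (7).

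The bits $\sigma_{ij}$ are independent of one another and of all public randomness. Hence their mutual informations with the broadcast bits, conditioned on the public randomness, sum to at most $R$. We may therefore fix a position $j$ such that

$$\mathbb E_cJ(c)\le\frac Rd,\qquad J(c):=\sum_iI(\sigma_{ij};T\mid c_j=c). \tag{12}$$

Here $c$ is a uniform edge, and $T$ includes all public randomness except $c_j$.

Keep the distribution of the other positions, and view $\psi$ as a function of the nodes' lotteries at position $j$. Write $\psi[p]$ when all nodes hold the vertex $p$ there. For an edge $c=\{p,p'\}$, let $m$ be the tuple in which each node chooses uniformly from $c$. Let $A_i$ and $A_i'$ be the distances by which $\psi(m)$ moves when the choice of node $i$ is fixed to $p$ and to $p'$, respectively. Since $\mathrm{KL}(P\|P')\ge\|\sqrt P-\sqrt{P'}\|^2$, we have $\sum_i(A_i^2+A_i'^2)\le2J(c)$. Applying (10) twice with $a=m$ gives

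$$\|\psi[p]-\psi[p']\|\le\sum_i(A_i+A_i')\le\sqrt{4NJ(c)}.$$

Now apply (10) and (11), sum along the paths (8), and use (12) with Jensen's inequality:

$$\|\psi[e_1]-\psi(e_1,\dots,e_N)\|\le\sqrt2\sum_{r=2}^N\|\psi[e_1]-\psi[e_r]\|\le\sqrt2\,Nt\sqrt{4NR/d}.$$

By Lemma 2(b), the test accepts with probability at most $1/3+1/12$ when all nodes hold $e_1$ at position $j$. By Lemma 2(a), it accepts with probability at least $2/3$ when each node $i$ holds $e_i$ there. Total variation distance is at most the $L^2$ distance between square roots of densities, so the left side above is at least $1/4$. Thus $d\le128N^3t^2R$, and $t\le25NM\sqrt b$. ☐

Solvers yield tests as follows.

**Lemma 4.** *Suppose a protocol of cost $R$ outputs, with probability at least $2/3$, a point $x$ with $F(x)\le\theta-2\eta$ whenever $F^*\le\theta_0$. Then the phase has a test of cost $R+N\lceil\log(NM+1)\rceil$.*

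*Proof.* Broadcast the reading at $x$, and accept if $Y:=\ell+\tau\sum_iy_i(x)$ is at most $\theta-2\eta$. We always have $Y\le F(x)$, which settles the case $F^*\le\theta_0$. If some entry of the reading equals $NM$, then $Y\ge\theta$. Otherwise $Y>F(x)-\eta$. So the test always rejects when $F^*\ge\theta-\eta$. ☐

We can now compare TE with every protocol.

**Theorem 1.** *Suppose Assumption 1 holds and $\Omega$ is finite. Let $\varepsilon\ge0$, $\xi\in(0,1]$, and $\lambda=1+\varepsilon/\xi$. If there is a public-coin $\varepsilon$-solver or $\varepsilon$-estimator of cost at most $R$, where $R\ge1$, then TE outputs an $(\varepsilon+\xi)$-minimizer on every input, using at most*

$$CN^{10}\lambda^3\,R\,b^3\log(N/\xi)\quad\text{bits.}$$

*Proof.* Correctness and the number of phases were established after Algorithm 1. In every phase, $M\le24\lambda$ and $\theta_0+\varepsilon=\theta-2\eta$. A solver gives a test by Lemma 4. An estimator gives a test by accepting when its output is at most $\theta_0+\varepsilon$.

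In either case the test costs at most $CRN\log(N\lambda)$, and $B\le CbN\log(N\lambda)$. By Lemma 1 and Proposition 3, a phase costs at most

$$CN^9\lambda^2\log^3(N\lambda)\,Rb^3\le CN^{10}\lambda^3Rb^3.$$

The cost of Step 7 is also within the stated bound. ☐

*Remark 2.* TE does not need to know the competing protocol or its cost. The case of an estimator shows that, under Assumption 1 and up to the stated overhead, finding a solution is no harder than estimating the optimal value.

With private coins, the size of $\Omega$ disappears from the bound.

**Theorem 2.** *Suppose Assumption 1 holds, $\Omega$ is arbitrary, and $\varepsilon\in(0,1]$. If there is a private-coin $\varepsilon$-solver of cost at most $R$, where $R\ge1$, then TE, run on a suitable finite subset of $\Omega$, outputs a $3\varepsilon$-minimizer on every input, using at most*

$$CN^{10}R^4\log(N/\varepsilon)\quad\text{bits.}$$

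*Proof.* The solver has a set $P$ of at most $2^R$ possible outputs, and $\min_PF\le F^*+\varepsilon$ for every input. Restricting the classes to $P$ preserves Assumption 1. The solver remains an $\varepsilon$-solver for the restricted classes, since each node can run it on any extension of its function that lies in $\mathcal F_i$. Apply Theorem 1 on $P$, with $\xi=\varepsilon$ and $b\le R+1$. ☐

Finally, TE can run under the gossip assumption used in [1].

**Assumption 2.** The pairs of nodes that gossip infinitely often form a connected graph on $\mathcal V$.

**Corollary 1.** *Under Assumption 2, the algorithms of Theorems 1 and 2 can be implemented by pairwise gossip. All nodes obtain $\hat x$ in finite time, and the number of bits grows by a factor of at most $N^2$.*

*Proof.* Each node stores a prefix of the broadcast transcript and extends it whenever the next bit is its own. In a gossip, each node sends the bits of its prefix that it has not yet sent over that link. By Assumption 2, every bit eventually reaches every node. No bit crosses a link twice in the same direction. ☐

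## V. Extensions and Limits

The same phases handle approximation ratios, which we state for maximization.

**Theorem 3.** *Suppose Assumption 1 holds, $\Omega$ is finite, and $\rho,\xi\in(0,1]$. Suppose a public-coin protocol of cost at most $R$, where $R\ge1$, outputs on every input a point with $F(x)\ge\rho\max F$ with probability at least $2/3$. Then a deterministic protocol of cost at most $(N/\xi)^CRb^3$ always outputs a point with $F(x)\ge\rho\max F-\xi$.*

*Proof.* Replace each $f_i$ by $1-f_i$. The guarantee becomes $F(x)\le\phi(F^*)$, where $\phi(z)=\max\{z,N-\rho(N-z)\}$ is nondecreasing and 1-Lipschitz.

Put $\zeta=\xi/8$. For $\theta_0=\zeta,2\zeta,\dots$, run Steps 3–6 afresh from $g_i=0$, with $\theta=\phi(\theta_0)+2\zeta$ and $M=\lceil\theta/\zeta\rceil$. Then $\eta\le\zeta$, so Lemma 4 applies. Each phase either certifies $F^*\ge\theta_0-\zeta$ or produces $w$ with $\mathbb E_wF\le\theta$.

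Stop at the first phase of the second kind, which occurs within $CN/\xi$ phases. The preceding phase, or the bound $F^*\ge0$, gives $\theta_0\le F^*+2\zeta$. Hence $\mathbb E_wF\le\phi(F^*)+4\zeta$, and Step 7 finds a point with $F(\hat x)\le\phi(F^*)+\xi$. Since $M\le CN/\xi$, Lemma 1 and Proposition 3 give the cost. ☐

*Remark 3.* In a combinatorial auction with $m$ items, $b\le1+m\log N$. The monotone submodular, fractionally subadditive, and subadditive valuations with values in $[0,1]$ each satisfy Assumption 1. Scale the values so that the optimal welfare is at least $1/2$. For these classes and all their mixture-closed subclasses, any ratio achieved with polynomial randomized communication is then achieved deterministically, up to an inverse polynomial loss. Equivalently, superpolynomial deterministic lower bounds carry over to randomized protocols with the same small loss.

For two nodes, quantum communication does not give a superpolynomial saving either. The proof follows the polynomial method of [19] and uses two published facts.

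- If a two-node protocol exchanges $Q\ge1$ qubits, with any prior entanglement, then its acceptance probability has the form $\langle v_1(f_1),v_2(f_2)\rangle$, with vectors of norm at most $2^{CQ}$ [17].
- If a real polynomial $P$ satisfies $|P|\le2$ on $\{0,1\}^d$ and $P(e_j)-P(0)\ge1/10$ for all $j$, then $d\le C(\deg P)^2$ [18].

**Theorem 4.** *In the setting of Theorem 1, let $N=2$. Suppose a quantum protocol with prior entanglement exchanges $Q\ge1$ qubits and, on every input, gives both nodes a common point that is an $\varepsilon$-minimizer with probability at least $2/3$. Then TE uses at most $C\lambda^5Q^2b^4\log(2/\xi)$ bits.*

*Proof.* Fix a phase. The construction in Lemma 4, repeated a constant number of times, gives a quantum test with error at most $1/12$ and cost $Q'\le CQ\log(2\lambda)$.

Let $L=20t$. Define a closed walk $(p_h)_{h\in\mathbb Z_L}$ on the path (8). It stays at $e_1$ for $0\le h\le9t$, moves to $e_2$ in $t$ steps, stays there for $10t\le h\le19t$, and returns. For $z\in\mathbb Z_L^d$, let $A(z)$ be the acceptance probability when $h\in\mathbb Z_L^d$ is uniform, $\alpha_j^1=p_{h_j}$, and $\alpha_j^2=p_{h_j+z_j}$. By the first fact, $A(z)=\mathbb E_h\langle v_1(h),v_2(h+z)\rangle$. The Cauchy–Schwarz inequality and Parseval's identity bound its Fourier coefficients by $\sum_\chi|\hat A(\chi)|\le2^{CQ'}$.

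Let the $z_j$ be independent and equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $a\in\{0,1\}^d$, put

$$P(a)=\mathbb E_zA(z+10ta)=\sum_{\chi\in\mathbb Z_L^d}\hat A(\chi)\prod_{j=1}^d\cos^2\Big(\frac{\pi\chi_j}L\Big)(-1)^{\chi_ja_j}.$$

Conditioned on the unordered pairs $\{h_j,h_j+z_j\}$, Lemma 2(b) applies, so $P(0)\le1/6$. If $a_j=1$, Lemma 2(a) applies whenever $1\le h_j\le9t-1$. This has probability at least $2/5$, so $P(e_j)\ge1/3$.

Each nonzero $\chi_j$ contributes a factor of absolute value at most $e^{-\pi^2/L^2}$. Discarding the terms with more than $CL^2Q'$ nonzero entries therefore changes $P$ by at most $1/100$, and leaves a real polynomial of degree at most $CL^2Q'$. The second fact gives $d\le CM^4b^2Q'^2$. Lemma 1 completes the proof as in Theorem 1. ☐

We turn to lower bounds. Let $N=2$ and $\mathcal F_2=\{1-f:f\in\mathcal F_1\}$. Let $E(\delta)$ be the logarithm of the largest number of functions in $\mathcal F_1$ whose pairwise differences have oscillation (supremum minus infimum) greater than $\delta$. Thus $\lceil E(\delta)\rceil$ bits suffice to transmit $f_1$ to within oscillation $\delta$. The cost $D(\delta)$ of the best deterministic $\delta$-solver satisfies

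$$D(\delta)\ge E(2\delta). \tag{13}$$

This is the fooling-set argument of [9], [20]. If $(f,1-f)$ and $(f',1-f')$ produce the same transcript, then so do the crossed inputs. The output is then a $\delta$-minimizer of both $f-f'$ and $f'-f$, so $f-f'$ has oscillation at most $2\delta$.

Combining (13) with Theorem 2 shows that, when the two objectives can cancel, transmitting the whole function as in PE is optimal up to a polynomial.

**Corollary 2.** *Suppose Assumption 1 holds, $N=2$, $\mathcal F_2=1-\mathcal F_1$, and $\varepsilon\in(0,1]$. Every private-coin $\varepsilon$-solver of cost $R\ge1$ satisfies $E(6\varepsilon)\le CR^4\log(2/\varepsilon)$.*

The last proposition shows which features of Theorem 2 are unavoidable.

**Proposition 4.** *Already for $N=2$, Theorem 2 becomes false if (a) closure under mixtures is dropped, (b) the factor $\log(N/\varepsilon)$ is dropped, (c) the exponent 4 is replaced by a number below 2, or (d) public coins are allowed.*

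*Proof.* In (a)–(c), take $\mathcal F_2=1-\mathcal F_1$.

(a) Take a binary code of length $n$ with $2^{\Omega(n)}$ words and relative distance at least $1/4$. On $\{1,\dots,n\}\times\{0,1\}$, let $\mathcal F_1$ consist of the functions $f_s(j,c)=\mathbf 1\{s_j\ne c\}$, one for each codeword $s$. By (13), $D(1/2)\ge n/C$.

On the input $(f_s,1-f_{s'})$, every point is optimal if $s=s'$. Otherwise, $(j,s_j)$ is optimal whenever $s_j\ne s_j'$. Node 1 broadcasts four random pairs $(j,s_j)$, and node 2 selects one that disagrees with $s'$, if there is one. This uses $O(\log n)$ bits and fails with probability at most $(3/4)^4<1/3$.

(b) Let $\mathcal F_1$ consist of all $[0,1]$-valued functions on two points. By (13), $D(3\varepsilon)\ge\log(1/\varepsilon)-C$. An $\varepsilon$-solver only needs to compare two integers of $O(\log(1/\varepsilon))$ bits. Binary search with randomized equality tests does this with $O((\log\log(1/\varepsilon))^2)$ bits [20].

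(c) For large $m$, let $\Omega=\{1,\dots,2^m\}$, $\mathcal F_1=\{(1+a)/2:\|a\|_1\le1\}$, and $\varepsilon=1/(7m)$. The vectors $a=\mathbf 1_S/m$ with $|S|=m$, together with (13), give $D(3\varepsilon)\ge m(m-\log m)$.

For a randomized solver, each node rounds its vector toward zero to multiples of $\varepsilon/2$, which leaves at most $14m$ nonzero entries. A minimizer of the rounded sum is an $\varepsilon$-minimizer. Node 1 uses $O(m)$ bits to broadcast a pairwise independent hash function with $Cm^2$ values. Both nodes broadcast their nonzero entries with hashed indices. If the smallest total is negative, a node that holds such an entry broadcasts its true index. Otherwise, node 1 broadcasts a random index. With probability at least $2/3$, the hash function is injective on the union of the supports and the random index avoids that union. The cost is $O(m\log m)$.

(d) Let $\Omega=[0,1]$, $\varepsilon=1/4$, and $\mathcal F_2=\{0\}$. Let $\mathcal F_1$ consist of the measurable $[0,1]$-valued functions with integral at most $\varepsilon/3$. By Markov's inequality, a public random point is an $\varepsilon$-solver that sends no bits. A deterministic protocol of finite cost has a finite set of outputs, and it fails on the indicator function of that set. ☐

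## VI. Conclusion

We have shown that conservation and dissipation, with nonlinear transfers, apply to every mixture-closed class of bounded objectives on a common constraint set. At three times the error, the resulting deterministic algorithm uses a number of bits polynomial in $N$, $\log(1/\varepsilon)$, and the cost of the best private-coin protocol. It runs under any gossiping pattern whose recurring links are connected. Two questions remain open. One is the best exponent in Theorem 2, which lies between 2 and 4. The other is for which classes the transfers can also be computed efficiently.
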